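# SAOT: Stable Anchors for an Unconditional Transport Metric in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

QDOT compares Euclidean distributions through their distances to anchor points. It is a metric on isometry classes when the anchors span the space, a condition that fails for every nontrivial centrally symmetric shape. We introduce Stable-Anchor Optimal Transport (SAOT), which chooses anchors by a randomized rule and needs no such condition. For every seed, SAOT is a metric on isometry classes. For bounded distributions at Procrustes–Wasserstein distance $w$, it lies between $\Omega(w)$ and $w\,e^{O((\log\log 1/w)^2)}$ with any prescribed probability below one, whatever the number of points. In every fixed dimension and for every $\varepsilon>0$, the representation of an $n$-point cloud is computed to accuracy $\eta$ in time $\tilde O(n\eta^{-\varepsilon})$. Consequently, the Earth Mover's distance under rigid motions, on a grid of polynomial size, can be approximated within $(\log n)^{O(\log\log n)}$ in time $O(n^{1+\varepsilon})$.

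## 1 Introduction

The Wasserstein distance depends on where two shapes are placed. Minimizing it over rigid motions gives the Procrustes–Wasserstein distance (Cohen & Guibas, 1999), which is a metric on isometry classes but is expensive to compute. Cabello et al. (2008) approximate it within $2+\varepsilon$ in the plane. In fixed dimension $d$, Klein & Veltkamp (2005) obtain a constant factor and Ding & Xu (2017) an approximation scheme, with time exponents that grow with $d$. Bhattacharjee et al. (2026) solve the planar problem with squared cost exactly in $O(n^5)$ operations.

Invariant representations avoid the search over motions. Those of Widdowson & Kurlin (2023) are complete and Lipschitz, but their cost again has an exponent that grows with $d$. Among sliced methods, Heile et al. (2025) obtain a pseudometric, and Gong et al. (2026) retain an optimization over frames.

Our starting point is QDOT (Anonymous), which records the distances from each point to a few anchors. Its main theorem gives the metric property under the assumption that the anchors span the space. The theorem is qualitative: it does not compare QDOT with the cost of the best alignment. We keep the distance-to-anchor representation and replace the anchors.

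**Theoretical Guarantees.** SAOT is a metric with no dimensionality condition. It matches the Procrustes–Wasserstein distance $w$ up to a factor $w^{-o(1)}$, including on symmetric and nearly symmetric shapes.

**Computational Efficiency.** The anchors are computed from each cloud separately, in almost-linear time in every fixed dimension. To our knowledge, no almost-linear algorithm with a subpolynomial approximation factor was known for the Procrustes–Wasserstein distance, even for $d=3$.

The closest precedent in spirit is the sketch of Andoni et al. (2013) for strings under cyclic shifts. Our construction is a noise-tolerant analogue of stabilizer chains (Sims, 1970) and canonical labeling by cosets (Babai & Luks, 1983). Other borrowed tools are credited where they appear.

## 2 Preliminary

Fix $d\ge2$. Spaces of smaller dimension are padded with zero coordinates. Let $E(d)$ be the isometry group of $\mathbb R^d$, and write $g\mu$ for the push-forward of $\mu$ by $g$. Two probability measures are *isometric* if $\nu=g\mu$ for some $g\in E(d)$.

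Let $\mathcal P_p$ be the set of probability measures with finite $p$-th moment, and $\mathcal P^R$ the set of those supported within distance $R$ of their mean. With $\mathcal W_p$ the Wasserstein distance, put
$$\mathcal{PW}(\mu,\nu)=\min_{g\in E(d)}\mathcal W_1(g\mu,\nu).$$

The QDOT anchors of a centered measure are means weighted by functions of $|x|$, so they all vanish under central symmetry. For example, the vertices of a square and of a non-square rectangle inscribed in the unit circle are at QDOT distance zero. Removing the dimensionality condition therefore requires different anchors.

## 3 Proposed Method

### 3.1 Stable-Anchor Optimal Transport

**Definition 1 (Anchor rule).** An anchor rule assigns to each $\mu\in\mathcal P_1$ an isometry $F_\mu$ such that $\mu^\sharp=F_\mu\mu$ is centered and depends only on the isometry class of $\mu$. The anchors are $m_0=F_\mu^{-1}0$ and $m_i=F_\mu^{-1}e_i$ for $1\le i\le d$.

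**Definition 2 (SAOT).** With $\phi^\mu(x)=(|x-m_0|,\dots,|x-m_d|)$, let
$$\mathcal{SA}_p(\mu,\nu)=\mathcal W_p(\phi^\mu_\#\mu,\phi^\nu_\#\nu).$$

Every anchor rule gives a metric. The difficulty is to find one that is both stable and fast.

### 3.2 Theoretical Results

**Theorem 1 (Metric property, stability and cost).** *Fix $d\ge2$ and $\varepsilon,\gamma\in(0,1)$. There is an anchor rule, depending on a random seed, with the following properties. Constants depend only on $d,\varepsilon,\gamma,R$.*

1. *For every seed and every $p\ge1$, $\mathcal{SA}_p$ is a metric on the isometry classes of $\mathcal P_p$.*
2. *Let $\mu,\nu\in\mathcal P^R$ and $w=\mathcal{PW}(\mu,\nu)$. Then*
$$w/C\le\mathcal{SA}_1(\mu,\nu)\le\psi(w):=w\exp\big(C\,[\ln\ln(16+1/w)]^2\big),$$
*where $\psi(0)=0$. The lower bound holds for every seed, and the upper bound with probability at least $1-\gamma$.*
3. *Let $\mu\in\mathcal P^R$ have $n$ atoms, whose coordinates and weights are $b$-bit fractions with a common denominator. For $0<\eta<1$, anchors whose representation is within $\eta$ of $\phi^\mu_\#\mu$ in $\mathcal W_1$ can be computed in time $O(n\eta^{-\varepsilon})+n(b+\log n)^{O(1)}$.*

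Rationality is used only in a preprocessing step that makes the rule invariant for every seed. On real input this step can be skipped. Part 2 and the time bound $O(n\eta^{-\varepsilon})$ then still hold, and isometric inputs are at distance zero with probability at least $1-\gamma$.

No anchor rule satisfies the upper bound for all pairs at once, by an argument of the kind used by Dym et al. (2024). Consider $d+2$ distinct, affinely spanning points with fixed distinct weights. These configurations form a connected set, because the excluded ones have codimension at least two. On this set $F_\mu$ is determined by $\mu^\sharp$ and would be continuous. Yet reflecting $\mu$ changes the sign of $\det F_\mu$.

**Theorem 2 (Empirical convergence rate).** *Let $\mu\in\mathcal P^R$, and let $\mu_n$ be the empirical measure of $n\ge16$ independent samples. For every sample outside an event of probability $\gamma$,*
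$$\mathcal{SA}_1(\mu,\mu_n)\le n^{-1/d}e^{C(\ln\ln n)^2}$$
*with probability at least $1-\gamma$ over the seed.*

**Corollary 1 (Alignment).** *Fix $d,A,\varepsilon$. Let $\mu,\nu$ be uniform on $n$-point subsets of $\{0,\dots,n^A\}^d$. In time $O(n^{1+\varepsilon})$ one can compute a number that, with probability at least $1-1/n$, lies between $\mathcal{PW}(\mu,\nu)$ and $(\log n)^{O(\log\log n)}\mathcal{PW}(\mu,\nu)$.*

The proofs are in Appendix B.

### 3.3 Numerical Implementation

A nearly symmetric shape has no stable preferred frame. We therefore compute a *pose*, which is a frame together with a short list of approximate symmetries. Two nearby shapes will usually receive exactly the same list, and their frames will differ by a short word in that list.

**Algorithm 1 (SAOT anchors).**

1. Replace $\mu$ by a fixed centered representative of its class.
2. At each resolution $\delta=2^{-jJ}$, compute a pose by a recursion of depth $J$ over spatial windows (Appendix B.4).
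3. Round the transition between the frames at consecutive resolutions, modulo their symmetry lists (Appendix B.2).
4. Compose the rounded transitions with the finest frame, and read off the anchors (Appendix B.5).

**Computational Cost.** Each level of the recursion searches exhaustively only at relative precision about $\delta^{-2/J}$. Finer information is carried by the symmetry lists. The total cost is $n\delta^{-O_d(1)/J}$, and $J$ is a large constant. The final transport problem in $\mathbb R^{d+1}$ is approximated within any fixed factor above one in time $n\log^{O(1)}n$ (Fox & Lu, 2023).

## 4 Conclusion

Anchor distances can be unconditional, stable and almost linear in cost at the same time. The result is theoretical: the constants are very large, and we report no experiments. The stability bound covers $p=1$ and bounded supports. Compared with the rate stated for QDOT, Theorem 2 needs no density assumption, but it holds in probability and carries a factor $n^{o(1)}$. We leave open whether constant distortion is possible at this cost.

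## A Additional Background

**Model.** We use a real RAM with unit-cost elementary functions, rounding, and draws from Haar measure on balls. The seed is a family of independent random variables indexed by finite strings, generated on demand and stored. Different steps use disjoint parts of it unless stated otherwise.

We compare two runs with the same seed and mark the second by a prime. Every list or link built below is determined by the seed and a polylogarithmic string of discrete choices. We store that string with it, and equality includes equality of the strings. Lists and links can thus index the seed.

**Parameters.** Fix an integer $J\ge1$. For a sufficiently large integer $j$, put
$$L=2^j,\qquad\delta=L^{-J},\qquad\beta=\delta^{d+2},\qquad\Lambda=(jJ)^2,\qquad a=e^{-(\ln\Lambda)^3}.$$
Each routine is given a constant $B$, and *likely* means with probability at least $1-\Lambda^{-B}$. A routine may give a larger $B$ to its subroutines. We use three kinds of bounds, each of which may change from line to line:

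- $Q$ denotes a bound $\Lambda^{O(1)}$.
- $P$ denotes a bound $e^{O((\ln\Lambda)^2)}$.
- $L^\omega$ denotes a power of $L$ whose exponent depends **only on $d$**.

The constants in $Q$ and $P$ depend on $d,J,B$. For large $j$ we have $Pa\le\sqrt a$ and $Q\sqrt a\le\Lambda^{-3}$. Also $1/a=L^{o(1)}$.

**Random grids.** A uniformly shifted cubical grid of mesh $m$ keeps $x,y$ in one cell with probability $\prod_i(1-|x_i-y_i|/m)_+$. This lies between $1-|x-y|_1/m$ and $e^{-|x-y|_1/m}$.

**Shared sampling** (cf. Kleinberg & Tardos, 2002). Given a finitely supported law $p$, output the $x$ minimizing $E_x/p(x)$, where the $E_x$ are exponential variables from the seed. The output has law $p$. For two laws, the outputs coincide with probability
$$\sum_{x:\,p(x)p'(x)>0}\Big(\sum_y\max\Big\{\frac{p(y)}{p(x)},\frac{p'(y)}{p'(x)}\Big\}\Big)^{-1}\ge\frac{\sum\min(p,p')}{\sum\max(p,p')}\ge1-2\,\mathrm{TV}(p,p').$$
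If $p$ has at most $K$ atoms and can only be sampled, apply this rule to the empirical law of $K/\zeta^2$ draws. The expected total variation error is at most $\zeta$, so the disagreement probability grows by at most $4\zeta$. The output still has law $p$. A draw that produced it is called its *witness*.

**Polynomials.** Any $m$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(C\Delta m)^D$ sign patterns (Warren, 1968).

On a ball of radius $\rho$ in $\mathbb R^d$, a polynomial of degree $\Delta$ satisfies $\sup|\nabla p|\le\Delta^2\rho^{-1}\sup|p|$ (Kellogg, 1928). Hence its normalized $L^1$, $L^2$ and supremum norms there agree within a factor $\Delta^{O(d)}$. By Taylor's formula, translating it by $x$ multiplies the supremum by at most $e^{\Delta^2|x|/\rho}$.

## B Proofs

### B.1 Words in the Euclidean Group

For $g\in E(d)$, let $|g|_r=\sup_{|x|\le r}|gx-x|$ and $|g|=|g|_1$. Call $|g0|$ the *shift* of $g$. These quantities are subadditive and invariant under inversion. Moreover,
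$$|g|_{\lambda r}\le\lambda|g|_r\quad(\lambda\ge1),\qquad|hgh^{-1}|\le(1+|h0|)\,|g|.$$
Let $\Gamma$ be $E(d)$ or $E(d)^2$, taking maxima over components in the second case. Both groups are unimodular.

Put $U=\{g:|g|\le\beta\}$. Let $\langle T\rangle^\ell$ be the set of products of at most $\ell$ elements of $T\cup T^{-1}\cup U$. Subdividing a one-parameter subgroup shows that $|g|\le Q\beta$ implies $g\in U^Q$. Thus $h^{-1}\langle T\rangle^\ell h\subset\langle h^{-1}Th\rangle^{Q\ell}$ whenever $h$ has shift at most $Q$.

Parts (a) and (b) below use the cube argument of Babai & Szemerédi (1984). Part (c) uses entropy increments as in Benjamini et al. (2015).

**Lemma 1.** *Suppose that all given elements have shift at most one.*

*(a) No sequence $s_1,\dots,s_\Lambda$ has $s_{i+1}\notin\langle s_1,\dots,s_i\rangle^{2i+2}$ for all $0\le i<\Lambda$.*

*(b) If $s,s_1,\dots,s_M$ are i.i.d. and $M\le Q$, then $\Pr[s\notin\langle s_1,\dots,s_M\rangle^{2M+2}]\le\Lambda/M$.*

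*(c) Given $T,\ell,\alpha$ with $|T|,\ell,1/\alpha\le Q$, there is a law $\lambda$ on $\langle T\rangle^Q$, samplable in time $Q$, with $\mathrm{TV}(\lambda s,\lambda)\le\alpha$ for all $s\in\langle T\rangle^\ell$.*

**Proof.** For $M\le Q$, the set of elements of shift at most $M+1$ has Haar measure at most $(M/\beta)^{O(1)}\operatorname{vol}U<2^\Lambda\operatorname{vol}U$.

Put $C_0=U$ and $C_{i+1}=C_i\cup C_is_{i+1}$, so that $C_i^{-1}C_i\subset\langle s_1,\dots,s_i\rangle^{2i+2}$. If $s_{i+1}\notin C_i^{-1}C_i$, the union is disjoint and the volume doubles. This happens fewer than $\Lambda$ times, which proves (a). In (b), the probabilities $\Pr[s\notin C_i^{-1}C_i]$ are nonincreasing in $i$, and their sum over $i<M$ is at most $\Lambda$.

For (c), we may add the identity to $T$. Let $\lambda_0$ be uniform on $\{|g|\le K\beta\}$, and put
$$\lambda_{i+1}=\frac1{|T|}\sum_{s\in T}\frac{\lambda_i+\lambda_is}2,\qquad\lambda=\frac1M\sum_{i<M}\lambda_i.$$
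Let $H$ be entropy with respect to Haar measure. Concavity and Pinsker's inequality give
$$H(\lambda_{i+1})-H(\lambda_i)\ge\frac1{2|T|}\sum_{s\in T}\mathrm{TV}(\lambda_is,\lambda_i)^2.$$
The total increase is at most $\Lambda$. Hence $\mathrm{TV}(\lambda s,\lambda)\le\sqrt{2|T|\Lambda/M}$ for $s\in T$.

For $b\in U$ and a word $w$ of length at most $M$, write $\lambda_0wb=\lambda_0(wbw^{-1})w$, where $|wbw^{-1}|\le(M+1)\beta$. Small balls of radius $\rho$ have volume proportional to $\rho^{\dim\Gamma}(1+O(\rho))$. Therefore $\mathrm{TV}(\lambda b,\lambda)=O(M/K+K\beta)$.

Choose $M\le Q$ and then $K\le Q$ so that both bounds are at most $\alpha/\ell$. The function $s\mapsto\mathrm{TV}(\lambda s,\lambda)$ is subadditive and invariant under inversion, which finishes the proof. ∎

### B.2 Stabilizing and Merging

A linear action of $\Gamma$ on $\mathbb R^D$, with the $\ell_1$ norm and $D\le Q$, is *tame at scale* $\rho\in[\delta,1]$ if:

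- its matrix entries are polynomials of degree at most $Q$ in the entries of the group element;
- elements of shift at most $\rho\Lambda^{-3}$ have operator norm at most $Q$;
- elements of $U$ act within $Q\beta/\rho$ of the identity.

The next routine fixes a vector one block of digits at a time, in the manner of Blum et al. (2003).

**Lemma 2 (Stabilizing).** *Fix a tame action and let $M=\Lambda^{B+2}$. The input is a list $T$ with shifts at most $\sqrt a\rho$, a length $\ell$, a vector $v$ and a tolerance $t\ge\beta$, where $|T|,\ell\le Q$ and $|v|\le Q\rho$. In time $L^\omega$ one can compute $u\in\langle T\rangle^Q$, a list $T^*\subset\langle T\rangle^Q$ of size $M$, and a vector $\hat v$ such that*
$$|uv-\hat v|\le Qt,\qquad|xuv-uv|\le Qt\quad(x\in T^*).$$
*Suppose that a second run has the same $T,\ell,t$, and that $|v'-sv|\le t$ for a fixed $s\in\langle T\rangle^\ell$. Then likely both runs return the same $T^*$ and $\hat v$, and $u'su^{-1}\in\langle T^*\rangle^{4M+4}$.*

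**Proof.** We use $I=(d+2)J$ stages, with $t_i=tL^{I-i}$. Before stage $i\ge1$ we maintain two invariants:

- Every element of the current $T$ moves the current $v$ by at most $Qt_{i-1}$.
- Unless an earlier stage failed, the runs share $T$, and $|v'-sv|\le Qt$ for the current $s\in\langle T\rangle^Q$.

They hold initially because $t_0\ge1$. All elements used are words of length $Q$ in the original list, so they have operator norm at most $Q$. Each stage has two steps and fails with probability $O(\Lambda^{-B-1})$.

*Choosing a target.* Take $\lambda$ from Lemma 1(c) with $\alpha=\Lambda^{-B-1}$, and a random grid of mesh $Q_1t_i$, where $1\le Q_1\le Q$. By telescoping, the vectors $uv$ with $u\sim\lambda$ lie within $QLt_i$ of $v$. At most $QL$ grid hyperplanes meet this region. The cell of $uv$ is thus determined by the signs of $QL$ polynomials of degree $Q$ in $O(d^2)$ variables. By Warren's bound, it takes at most $L^\omega$ values.

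Choose a cell by shared sampling. Let $\hat v$ be its center and $u$ its witness. We have $|xv'-xsv|\le Qt$ for $x\sim\lambda$, and $\mathrm{TV}(\lambda s,\lambda)\le\alpha$. For $Q_1$ large enough, the two laws on cells therefore have expected total variation distance $O(\alpha)$. So both runs choose the same $\hat v$, except with probability $O(\alpha)$. In that case $s_1=u'su^{-1}\in\langle T\rangle^Q$ satisfies
$$|u'v'-s_1uv|\le Qt,\qquad|s_1\hat v-\hat v|\le Qt_i.$$

*Choosing generators.* This step uses only $T$, $\hat v$ and the seed. Take $\lambda_1$ from Lemma 1(c), with $\alpha=1/10$ and a length that covers $s_1$. Take a new random grid of mesh $Q_2t_i$, where $1\le Q_2\le Q$. As before, $x\hat v$ with $x\sim\lambda_1$ meets at most $K\le L^\omega$ cells.

Draw $K\Lambda^{B+1}$ elements from $\lambda_1$. Let $\bar x$ be the first of them for which $\bar x\hat v$ lies in the cell of $x\hat v$, and put $\bar x=x$ if there is none. Let $T^*$ consist of $M$ independent copies of $\bar x^{-1}x$ with $x\sim\lambda_1$. Each of them moves $\hat v$, and hence $uv$, by at most $Qt_i$.

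Consider the following three sets of elements $x$:

1. those whose cell contains no drawn element;
2. those for which $x\hat v$ and $xs_1\hat v$ lie in different cells;
3. those with $\bar x^{-1}x\notin\langle T^*\rangle^{2M+2}$.

Each has expected $\lambda_1$-measure at most $\Lambda^{-B-1}$. For the first, use $p(1-p)^N\le1/N$. For the second, take $Q_2$ large enough. For the third, use Lemma 1(b). By Markov's inequality, all three have measure at most $1/10$, except with probability $O(\Lambda^{-B-1})$.

The set of $x$ with $xs_1$ in the third set then has measure at most $2/10$. So some $x$ avoids all four sets. For this $x$ we have $\overline{xs_1}=\bar x$, and
$$s_1=(\bar x^{-1}x)^{-1}(\bar x^{-1}xs_1)\in\langle T^*\rangle^{4M+4}.$$

Continue with $(T^*,uv)$ and $s_1$, and at the end return the product of the witnesses. The number of stages is constant, so all losses remain of the form $Q$. ∎

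A *pose* is a pair $(T,g)$, where $T$ is a list in $E(d)$ of size at most $Q$ and the *frame* $g$ lies in $E(d)$. Its *moves* are the elements of $S=g^{-1}Tg$. Two poses *agree along* $h$ if
$$T'=T\quad\text{and}\quad g'hg^{-1}\in\langle T\rangle^Q.$$

**Lemma 3 (Merging).** *Consider poses $(T_i,g_i)$ with moves $S_i$, whose lists have shifts at most $Pa$ and whose frames have shifts at most $Q$. The following can be computed in time $L^\omega$.*

*(a) From two poses, a* link *$X\in\langle T_1\rangle^Qg_1g_2^{-1}\langle T_2\rangle^Q$.*

*(b) From at most $\Lambda+1$ poses, a pose $(T,g)$ whose moves $S$ satisfy*
$$T\cup\{gg_1^{-1}\}\subset\langle T_1\rangle^P,\qquad S\subset\bigcap_i\langle S_i\rangle^P.$$

*Suppose that each input pose agrees along $h$ with its counterpart in a second run. Then likely the links are equal and the output poses agree along $h$.*

**Proof.** Let $E(d)^2$ act on $(d+1)\times(d+1)$ matrices by $(x_1,x_2)Y=x_1Yx_2^{-1}$. This action is tame at scale one. Apply Lemma 2 with the list $(T_1\times\{\mathrm{id}\})\cup(\{\mathrm{id}\}\times T_2)$, the vector $v=g_1g_2^{-1}$ and $t=\beta$. Under the hypothesis, $v'=(s_1,s_2)v$ with $s_i=g_i'hg_i^{-1}$.

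Write $u=(u_1,u_2)$ and $Y=uv=u_1g_1(u_2g_2)^{-1}$. Applying Gram–Schmidt to the linear part of $\hat v$ gives an isometry $X\in YU^Q$. This proves (a).

To merge two poses, return the first components of $T^*$ and the frame $u_1g_1$. For $(x_1,x_2)\in T^*$ we have $x_i\in\langle T_i\rangle^Q$ and $Y^{-1}x_1Y\in U^Qx_2$. Hence the move
$$(u_1g_1)^{-1}x_1(u_1g_1)=(u_2g_2)^{-1}(Y^{-1}x_1Y)(u_2g_2)$$
lies in $\langle S_1\rangle^Q\cap\langle S_2\rangle^Q$. Agreement follows by projecting the conclusion of Lemma 2.

For (b), merge along a balanced binary tree. Every output has list size $M$ and agreement length $4M+4$, whatever those of the inputs were. One value of $Q$ therefore serves at all nodes, and the total loss is $Q^{O(\log\Lambda)}\le P$. All intermediate lists have shifts at most $Pa\le\sqrt a$, as Lemma 2 requires. ∎

### B.3 Local Seminorms

We use a smooth version of the multiscale description of $\mathcal W_1$ (Indyk & Thaper, 2003), grouped into a constant number of levels as in Indyk (2007).

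Signed measures $\xi$ below have total variation at most two. We write $X\lesssim Y$ for $X\le QY+e^{-\Omega(\Lambda)}$, and $X\approx Y$ when this holds both ways. The additive term is smaller than every fixed power of $\delta$.

A *probe* is a pair $(z,\rho)$, where $z\in\mathbb R^d$ and $\rho\in(\delta,1]$ is a power of two. It defines the polynomial
$$\Pi_{z,\rho}\xi(x)=\rho\int_{|y-z|\le0.8\rho}\big(1-|x-(y-z)/\rho|^2\big)^\Lambda\,d\xi(y).$$
Let $\|\xi\|_{(z,\rho)}$ be the $\ell_1$ norm of its coefficients in a fixed $L^2(B(0,0.1))$-orthonormal basis of the polynomials of degree at most $2\Lambda$.

A *window* of level $k\in\{1,\dots,J\}$ is a pair $[z,r]$ with $r=\delta L^k$. With $Z_\rho=\frac{\rho}{10\sqrt d}\mathbb Z^d$, put
$$\|\xi\|_{[z,r]}=\sum_{\delta<\rho\le r}\ \sum_{y\in Z_\rho}e^{-|y-z|/r}\|\xi\|_{(y,\rho)}.$$
This is the $\ell_1$ norm of a vector $\Phi\xi$ that is linear in $\xi$. For $n$ atoms, $\Phi\xi$ has at most $Qn$ nonzero entries and is computed in time $Qn$.

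Probes and windows are both called *patches*. The *children* of $[0,r]$ are the following patches, restricted to centers in $B(0,\Lambda r)$:

- the probes $(y,\rho)$ with $r/L<\rho\le r$ and $y\in Z_\rho$;
- if $k>1$, the windows $[z,r/L]$ with $z\in(r/L)\mathbb Z^d$.

There are $N\le L^{d+1}$ children. A child $c$ has center $z_c$, radius $r_c\ge r/L$ and weight $w_c=e^{-|z_c|/r}$.

**Lemma 4.** *Let $c$ be a patch with center $z$ and radius $r$.*

*(a) If $c'$ has the same type and radius, and its center is within $r\Lambda^{-3}$ of $gz$, then $\|g\xi\|_{c'}\approx\|\xi\|_c$.*

*(b) For positive measures of equal mass, $\|\mu-\nu\|_c\lesssim\mathcal W_1(\mu,\nu)$. If $\xi$ vanishes on $B(z,\Lambda r/2)$, then $\|\xi\|_c\lesssim0$.*

*(c) $\|\xi\|_{[0,r]}\approx\sum_cw_c\|\xi\|_c$, where the sum is over the children.*

*(d) For probability measures on $B(0,3)$, $\mathcal W_1(\mu,\nu)\lesssim\|\mu-\nu\|_{[0,1]}+\delta$.*

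**Proof.** Let $\varphi(x)=(1-|x|^2)_+^\Lambda$ and $\xi_\rho=\xi*\varphi(\cdot/\rho)$. For $|x|\le0.2$,
$$|\Pi_{z,\rho}\xi(x)-\rho\,\xi_\rho(z+\rho x)|\le\rho\,0.64^\Lambda\,|\xi|(B(z,2\rho)).\tag{1}$$
Indeed, the integrands coincide when $|y-z|\le0.8\rho$, and otherwise the argument of $\varphi$ has norm at least $0.6$. The balls $B(y,\rho/10)$ with $y\in Z_\rho$ cover space with bounded overlap. The equivalence of polynomial norms therefore gives
$$\|\xi\|_{(z,\rho)}\approx\rho^{1-d}\!\int_{B(z,\rho/10)}\!|\xi_\rho|,\qquad\|\xi\|_{[z,r]}\approx\sum_{\delta<\rho\le r}\rho^{1-d}\!\int|\xi_\rho(x)|\,e^{-|x-z|/r}dx.\tag{2}$$

Part (a) follows from (2) for windows. For probes it follows from (1) and the translation bound in Appendix A.

Part (b) follows from (2), the decay of the weight, and
$$\rho^{1-d}\int|\varphi((x-y)/\rho)-\varphi((x-y')/\rho)|\,dx\le Q|y-y'|.$$

For (c), the sum of $e^{-|z|/r}e^{-L|y-z|/r}$ over $z\in(r/L)\mathbb Z^d$ is within a constant factor of $e^{-|y|/r}$. Centers outside $B(0,\Lambda r)$ contribute at most $Qe^{-\Lambda}$ in total.

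For (d), let $k_i$ be $\varphi(2^i\cdot)$ normalized to have integral one, for $0\le i\le m$, where $2^{-m}=2\delta$. Put $K_i=k_i*\cdots*k_m$. A 1-Lipschitz function $f$ with $f(0)=0$ decomposes as
$$f=(f-f*K_m)+\sum_{i<m}(f-f*k_i)*K_{i+1}+f*K_0.$$
Integrate against $\xi=\mu-\nu$, using $\|f-f*k_i\|_\infty\le2^{-i}$ and $\|\xi*K_i\|_1\le\|\xi*k_i\|_1$. This gives
$$\int f\,d\xi\le4\delta+C\sum_i2^{-i}\|\xi*k_i\|_1.$$
Since $\int\varphi\ge1/Q$, Kantorovich duality and (2) finish the proof. ∎

Suppose that $x_1,\dots,x_m$, with $m\le P$, each move the center of $c$ by at most $Par$. Telescoping and applying (a) once to each prefix gives
$$\|x_1^{\pm1}\cdots x_m^{\pm1}\mu-\mu\|_c\lesssim\sum_i\|x_i\mu-\mu\|_c.\tag{3}$$
If $\mu$ is supported in $B(0,Q)$, a letter from $U$ contributes at most $Q\beta$, by (b).

### B.4 Local Poses

**Proposition 1.** *Consider a patch of radius $r$ centered at $0$, with seminorm $\|\cdot\|$. Let $t\ge\beta$ if it is a probe, and $t\ge\beta L^{(d+1)k}$ if it is a window of level $k$. There is a routine that maps each positive measure $\mu$ of mass at most one to a pose $(T,g)$ such that:*

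1. *the frame $g$ and the elements of $T$ have shift at most $Par$;*
2. *every move $x$ satisfies $\|x\mu-\mu\|\le Pt$;*
3. *if $|h0|\le ar$ and $\|\mu'-h\mu\|\le t$, then the poses of $\mu$ and $\mu'$ likely agree along $h$.*

*Properties 1 and 2 hold for every seed, and the bounds $P,Q$ do not depend on $t$. On $n$ atoms, the time is $(n+1)L^{\omega+o(1)}$.*

**Proof.** First discard the mass outside $B(0,\Lambda r)$. By Lemma 4(b), this is harmless for property 2 and leaves $\|\mu'-h\mu\|\le2t$ in property 3.

**Probes.** Let $T_0$ contain one reflection, the coordinate-plane rotations by angles $2^i\in[\beta^2,4]$, and the coordinate translations by lengths $2^i\in[\beta^2,ar]$. Givens factorization and binary expansion show that every $h$ of shift at most $ar$ lies in $\langle T_0\rangle^Q$.

By Appendix A, the action $(gp)(x)=p(g^{-1}(rx)/r)$ on polynomials of degree at most $2\Lambda$ is tame at scale $r$. By (1), $\Pi_{0,r}(g\mu)$ and $g\,\Pi_{0,r}\mu$ differ by $e^{-\Omega(\Lambda)}$ when $g$ has shift at most $r\Lambda^{-3}$. Apply Lemma 2 to $T_0$ and $v=\Pi_{0,r}\mu$ with tolerance $3t$. The pose $(T^*,u)$ has all three properties.

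For windows we use induction on the level. Step 1 assumes that the two runs already share a coarse frame, and Step 2 removes this assumption.

**Step 1: refining a coarse frame.** Let $T_0$ now contain the coordinate-plane rotations by angles $2^i\in[\beta^2,CL^{-2}]$ and the coordinate translations by lengths $2^i\in[\beta^2,CrL^{-2}]$, where $C=C(d)$ is large. These one-parameter subgroups give local coordinates on $E(d)$. So $|x|_r\le rL^{-2}$ implies $x\in\langle T_0\rangle^Q$. Conversely,
$$|x|_{2\Lambda r}\le PrL^{-2}\le ar/(10L)\qquad(x\in\langle T_0\rangle^P).\tag{4}$$

*Claim.* Given $f$ of shift at most $Qar$, one can compute a pose $(T,g)$ with property 2 and $T\cup\{gf^{-1}\}\subset\langle T_0\rangle^P$. It has property 3 under the additional assumption $|f'hf^{-1}|_r\le rL^{-2}$.

We add violated constraints one at a time, as in Clarkson (1995). Put $\tau=Q_1P_1t$, where $2\le Q_1\le Q$ and $1\le P_1\le P$ are chosen below. Start with the single pose $(T_0,f)$ and repeat the following round.

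*(i)* Merge all poses collected so far, from scratch and with $(T_0,f)$ first, into a pose $(T,g)$. Take $\lambda$ from Lemma 1(c) for $T$, its agreement length, and $\alpha=\Lambda^{-B-2}$.

*(ii)* For an isometry $u$ and a child $c$, put
$$v_c(u)=\sum_{s\in T}\|sug\mu-ug\mu\|_c,\qquad\Omega(u)=\{(c,y):\tau/N<y\le v_c(u)\}.$$
Give $\Omega(u)$ the measure $w_c\,dy$, and let $V(u)$ be its mass.

An *outcome* is generated as follows. Draw $u\sim\lambda$. With probability $(1-V(u)/\tau)_+$, report STOP. Otherwise draw $(c,y)$ from the normalized measure on $\Omega(u)$ and report $(c,\theta)$, where $\theta$ is the largest power of two not exceeding $y/P_1$. Since $t/N\le\theta\le Q$, there are at most $L^\omega$ outcomes.

*(iii)* Choose an outcome by shared sampling, with witness $u$. On STOP, return $(T,ug)$. Otherwise let $z^*$ be the point of $\frac{ar_c}{10\sqrt d}\mathbb Z^d$ nearest to $f^{-1}z_c$. Run the routine for the type and radius of $c$ on $\mu$ translated by $-z^*$, with tolerance $\theta$. This tolerance is admissible because $\theta\ge t/L^{d+1}$. Compose the resulting frame with the translation, and add the pose to the collection.

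*Property 2.* STOP requires $V(u)<\tau$, which gives $\sum_cw_cv_c(u)\le2\tau$. Property 2 then follows from Lemma 4(c) and (a). The inclusion in $\langle T_0\rangle^P$ comes from Lemma 3.

*Termination.* Suppose that round $i$ reports $(c,\theta)$, and let $c^*$ be the patch $c$ recentered at $z^*$. We have $v_c(u)\ge P_1\theta$. By (4), $ugz^*$ is within $ar_c$ of $z_c$. Lemma 4(a) therefore gives some $s\in T$ for which $x_i=(ug)^{-1}s(ug)$ satisfies
$$\|x_i\mu-\mu\|_{c^*}\ge P_1\theta/Q.\tag{5}$$

Let $S_i$ be the moves of the pose added in round $i$. By Lemma 3, every later $x_l$ lies in $\langle S_i\rangle^P$. So does every word $x$ of length at most $2\Lambda$ in the later $x_l$ and $U$. Properties 1 and 2 for the child, together with (3), give $\|x\mu-\mu\|_{c^*}\le P\theta$.

This $P$ does not depend on $P_1$. Choose $P_1>QP$, so that (5) prevents $x_i$ from being such a word. If $\Lambda$ rounds passed without STOP, the sequence $x_\Lambda,\dots,x_1$ would contradict Lemma 1(a). Hence there are at most $\Lambda$ rounds.

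*Agreement.* The initial poses agree along $h$. Suppose that the collected poses agree at the start of a round. We run the subroutines with failure probability $\alpha$. Except with this probability, the merged poses agree, with $s_*=g'hg^{-1}\in\langle T\rangle^Q$. Since $us_*g=ug'h$, Lemma 4(a) and (c) give
$$\sum_cw_c|v'_c(u)-v_c(us_*)|\le Qt.$$
This bounds the measure of $\Omega'(u)\triangle\Omega(us_*)$. Given $u$, the pair $(c,y)$ has subprobability density $\mathbf 1_{\Omega(u)}/\max(V(u),\tau)$. The two conditional outcome laws are thus within $2Qt/\tau$ in total variation. Averaging over $\lambda$ adds at most $\alpha$. For $Q_1$ large enough, the runs choose the same outcome except with probability $O(\alpha)$.

It remains to check the hypotheses for the child. The assumption on $f'hf^{-1}$ gives
$$|hz^*-z'^*|\le ar_c/10+\Lambda rL^{-2}\le ar_c.$$
Let $e_c$ be the seminorm of the discrepancy between the two translated inputs, as it appears in property 3 for the child. Then $e_c\lesssim\|f'(\mu'-h\mu)\|_c$, and so $\sum_cw_ce_c\le Qt$.

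The event $\theta<e_c$ implies $y<2P_1e_c$. Its probability is at most $2P_1Qt/\tau$, which is at most $\alpha$ for $Q_1$ large enough. Outside this event, the new poses agree except with probability $\alpha$, because the child uses a fresh part of the seed.

Sum the failure probabilities over the rounds. At STOP, the returned frames have discrepancy $u's_*u^{-1}\in\langle T\rangle^Q$. This proves the claim.

**Step 2: removing the coarse frame.** Put $M=\Lambda^{B+2}$ and $\zeta=M^{-4}$, and run all subroutines with failure probability $\zeta$. Partition $\{f:|f0|\le r\}$ into $K_0\le L^\omega$ pieces, within each of which $|f'f^{-1}|_r\le rL^{-2}$. Let $K=K_0/\zeta^2$.

*(i)* Draw $f_1,\dots,f_K$ from Haar measure on $\{|f0|\le ar/\zeta\}$. Apply Step 1 to each of them, always with the same part of the seed. Call the resulting poses $(T_i,g_i)$.

*(ii)* Label $i$ by $T_i$ and by the cells of $\Phi(g_i\mu)$ in $\Lambda$ independent random grids of mesh $P_2t$. If two indices with the same label have $\|g_i\mu-g_l\mu\|>P_2t$, return $(\emptyset,\mathrm{id})$. This has probability at most $K^2e^{-\Lambda}$.

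*(iii)* Choose a label by shared sampling from the empirical law of the labels. Let $I$ be its set of indices and $T$ its list.

*(iv)* For all $i,l\in I$, compute the link $X_{il}$ of $(T,g_i)$ and $(T,g_l)$, always with the same part of the seed. Make $M$ independent shared draws from the empirical law of these links, and append them to $T$ to form $T^+$.

*(v)* Return $(T^+,g_i)$ for a uniformly random $i\in I$.

*Properties 1 and 2.* Property 1 follows from (4) and Lemma 3(a). Each element of $T^+$ is a word of length $Q$ in $T$, $U$ and elements $g_lg_m^{-1}$ with $l,m\in I$. By Step 1, the elements of $T$ move $g_i\mu$ by at most $Pt$. By (ii),
$$\|g_lg_m^{-1}g_i\mu-g_i\mu\|\le\|g_lg_m^{-1}(g_i\mu-g_m\mu)\|+\|g_l\mu-g_i\mu\|\le Pt.$$
Now (3) and Lemma 4(a) give property 2.

*Equality of the lists.* The laws of $f_i$ and $f_i'h$ are within $O(\zeta)$ in total variation. So are, in expectation, their empirical laws on the pieces. For the analysis, renumber the second sample so that $f_i$ and $f_i'h$ share a piece for all but an expected fraction $O(\zeta)$ of the indices.

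Call $i$ *good* if its two poses agree along $h$ and its two labels are equal. When the poses agree, (3) gives $\|g_i'\mu'-g_i\mu\|\le Pt$. Choose $P_2=\Lambda P/\zeta$ with this $P$. By Step 1 and the bound for random grids, the expected fraction of bad indices is $O(\zeta)$.

A uniform element of $I$ is uniform in $\{1,\dots,K\}$, and the same holds for $I'$. Hence, except with probability $O(\sqrt\zeta)$, both runs choose the same label and at most a fraction $\sqrt\zeta$ of each of $I,I'$ is bad. In that case $I$ and $I'$ have the same good indices.

For good $i,l$, Lemma 3 gives $X_{il}=X'_{il}$ except with probability $\zeta$. The two laws of links thus have expected total variation distance $O(\sqrt\zeta)$. Both runs therefore obtain the same $T^+$, except with probability $O(M\sqrt\zeta)$.

*Agreement of the frames.* Call $i\in I$ *central* if $X_{il}\in\langle T^+\rangle^{2M+2}$ for more than half of the $l\in I$. For each such $l$, Lemma 3(a) gives $g_ig_l^{-1}\in\langle T^+\rangle^Q$. By Lemma 1(b), the expected fraction of noncentral indices is at most $2\Lambda/M$.

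Let $i$ and $i'$ be the indices returned by the two runs. Except with probability $O(\sqrt\zeta+\Lambda/M)$, the index $i'$ is good and both are central. Then some $l$ serves both, and
$$g'_{i'}hg_i^{-1}=(g'_{i'}hg_{i'}^{-1})(g_{i'}g_l^{-1})(g_ig_l^{-1})^{-1}\in\langle T^+\rangle^Q.$$
The total failure probability is $O(M\sqrt\zeta+\Lambda/M)\le\Lambda^{-B}$, which proves property 3.

**Step 3: cost.** Apart from calls on child windows, the work is $(n+1)L^\omega$. A call on a child window is determined by the round number, $\theta$ and $z^*$. We store its result and reuse it for all the $f_i$. Calls with empty input depend only on the round number and $\theta$.

There are at most $Q$ choices of round and tolerance. Each atom lies within $\Lambda r/L$ of $O((\Lambda/a)^d)=L^{o(1)}$ possible centers $z^*$. Hence the input sizes $n_1,n_2,\dots$ of the distinct calls satisfy
$$\sum_i(n_i+1)\le(n+1)L^{o(1)}.$$
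The recursion has depth at most $J$, so the total time is $(n+1)L^{\omega+o(1)}$. ∎

### B.5 Proof of Theorem 1

**Representatives.** Fix a centered representative $\mu^\circ$ of each class. For a class that contains a rational cloud, we choose it by the lattice method of Arvind & Rattan (2014). For other classes the choice is arbitrary.

The centered support of a rational cloud generates a lattice $\mathcal L$. Choose $b_1,b_2,\dots$ in turn, each a shortest vector of $\mathcal L$ outside the span of its predecessors. There are at most $2^{d+1}$ choices at each step. Indeed, if two choices $b\ne\pm b'$ were congruent modulo $2\mathcal L$, then both $(b\pm b')/2$ would be shorter lattice vectors, and one of them would lie outside the span.

Express the weighted cloud in the Gram–Schmidt coordinates of each such sequence, sort it, and keep the lexicographically least result. This depends only on the class. In fixed dimension, the lattice computations take time polynomial in the bit length (Kannan, 1987). The total time is $n(b+\log n)^{O(1)}$.

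From now on, $\mu=\mu^\circ$ and $\nu=\nu^\circ$. The estimates below use only that they are centered.

**Construction.** Put $\kappa(x)=x/(1+|x|)$, and let $\tilde\mu$ be $\frac13\kappa_\#\mu$ plus an atom of mass $\frac23$ at the origin. The map $\mu\mapsto\tilde\mu$ is injective and commutes with $O(d)$. For measures on $B(0,R)$,
$$3\mathcal W_1(\tilde\mu,\tilde\nu)\le\mathcal W_1(\mu,\nu)\le3(1+R)^2\,\mathcal W_1(\tilde\mu,\tilde\nu).\tag{6}$$

Let $F,F'$ be isometries with linear parts $V,V'$. Every coupling of $F\tilde\mu$ and $F'\tilde\nu$ moves mass at least $1/3$ from $F0$ to $F'0$. Hence
$$\mathcal W_1(V\tilde\mu,V'\tilde\nu)\le4\,\mathcal W_1(F\tilde\mu,F'\tilde\nu).\tag{7}$$

We now index the parameters by $j$. Take $B=1$, and choose $j_0$ so large that the preceding results apply for $j\ge j_0$ and $\sum_{j\ge j_0}2/\Lambda_j\le\gamma$.

For each $j\ge j_0$, apply Proposition 1 to $\tilde\mu$ and the window $[0,1]$, obtaining $(T_j,g_j)$. Use the tolerance $t=Q\delta_j$, chosen by Lemma 4(b) so that distance at most $\delta_j$ in $\mathcal W_1$ implies distance at most $t$ in the seminorm. By Lemma 4(d) and the invariance of $\mathcal W_1$ under isometries,
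$$\mathcal W_1(xg_j\tilde\mu,g_j\tilde\mu)\le P\delta_j\qquad(x\in\langle T_j\rangle^Q).\tag{8}$$

Let $X_j$ be the link of the poses at $j$ and $j+1$, computed with the parameters of $j$. This is legitimate because $U_{j+1}\subset U_j$ and $\Lambda_{j+1}\le4\Lambda_j$. Define
$$F_j=X_{j_0}\cdots X_{j-1}g_j,$$
and let $V_j$ be its linear part. Lemma 3(a) and (8) give $\mathcal W_1(X_jg_{j+1}\tilde\mu,g_j\tilde\mu)\le P\delta_j$. By (7), the sequence $V_j\tilde\mu$ is Cauchy for every seed.

Let $V$ be a limit point of the $V_j$, and put $\mu^\sharp=V\mu$. This does not depend on the limit point, because $\mu\mapsto\tilde\mu$ is injective and equivariant. We have thus defined an anchor rule. For $\mu\in\mathcal P^R$, summing the tail and using (6) gives
$$\mathcal W_1(V_j\mu,\mu^\sharp)\le CP\delta_j.\tag{9}$$

**Part 1.** We have $\phi^\mu_\#\mu=\phi_\#\mu^\sharp$, where $\phi(x)=(|x|,|x-e_1|,\dots,|x-e_d|)$. The map $\phi$ is Lipschitz, and $x_i=(\phi_0^2+1-\phi_i^2)/2$. So $\phi$ is injective, and it is bi-Lipschitz on $B(0,R)$.

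It follows that $\mathcal{SA}_p(\mu,\nu)=0$ exactly when $\mu^\sharp=\nu^\sharp$, that is, when $\mu$ and $\nu$ are isometric. Symmetry and the triangle inequality come from $\mathcal W_p$.

**Part 2.** On $\mathcal P^R$, the distance $\mathcal{SA}_1$ is within a constant factor of $\mathcal W_1(\mu^\sharp,\nu^\sharp)$, which is at least $w$. This is the lower bound.

Since both measures are centered, an optimal isometry has shift at most $w$. Its linear part $h$ satisfies $\mathcal W_1(h\mu,\nu)\le2w$, and so $\mathcal W_1(h\tilde\mu,\tilde\nu)\le w$ by (6).

If $w>\delta_{j_0}$, the upper bound holds for $C$ large enough. Otherwise, consider all $j\ge j_0$ with $\delta_j\ge w$. With probability at least $1-\gamma$, the poses agree along $h$ at all these indices, and the links between consecutive ones are equal. For each such $j$, (8) then gives
$$\mathcal W_1(F_j\tilde\mu,F'_j\tilde\nu)=\mathcal W_1(g_j\tilde\mu,g'_j\tilde\nu)\le\mathcal W_1(g_j\tilde\mu,g'_jh\tilde\mu)+w\le P\delta_j.$$
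By (6), (7) and (9), $\mathcal W_1(\mu^\sharp,\nu^\sharp)\le CP\delta_j$.

If $w=0$, let $j\to\infty$. Otherwise take the largest such $j$. Then $\delta_j<2^Jw$ and $\ln\Lambda_j=O(\ln\ln(16+1/w))$, which gives the upper bound.

**Part 3.** Take $J\ge2(\omega+1)/\varepsilon$, with $\omega$ the final time exponent. This is possible because $\omega$ depends only on $d$. Let $j$ be the least index, above a sufficiently large constant, with $\delta_j\le\eta^2$. By (9), the anchors given by $V_j$ have error at most $\eta$. Computing $V_j$ takes time
$$\sum_{i\le j}O(n2^{i(\omega+1)})=O(n\eta^{-\varepsilon}).\qquad∎$$

### B.6 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** For compactly supported measures and $d\ge2$, Theorem 1 of Fournier & Guillin (2015) gives $\mathbb E\,\mathcal W_1(\mu,\mu_n)\le Cn^{-1/d}\ln(1+n)$. By Markov's inequality,
$$\mathcal{PW}(\mu,\mu_n)\le C\gamma^{-1}n^{-1/d}\ln(1+n)$$
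outside an event of probability $\gamma$. Both measures lie in $\mathcal P^{2R}$, and $\psi$ is increasing near zero. Theorem 1(2) finishes the proof. ∎

**Proof of Corollary 1.** Let $w_0=c_0n^{-A-1}$, with $c_0=c_0(d)>0$ small. Suppose that $\mathcal W_1(g\mu,\nu)<w_0$ for some $g$. An optimal bijection then moves every point by less than $c_0n^{-A}$, so corresponding squared distances differ by less than one. They are integers, and hence equal. Therefore $\mathcal{PW}(\mu,\nu)$ is either zero or at least $w_0$.

Center both clouds and scale them by $n^{-A}$. Compute $V_j$ and $V_j'$ as in Appendix B.5, with $\gamma=1/2$, accuracy $\eta=n^{-2A-2}$ and time exponent $\varepsilon/(4A+4)$. With probability at least $1/2$, the rotation $V_j'^{-1}V_j$ yields an isometry $g$ that satisfies, in the original units,
$$\mathcal W_1(g\mu,\nu)\le e^{O((\ln\ln n)^2)}\,\mathcal{PW}(\mu,\nu)+O(n^{-A-2}).$$

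Estimate the left side from above within a factor two (Fox & Lu, 2023). Repeat with $O(\log n)$ independent seeds and keep the least estimate. Report zero if it is below $w_0$, and report the estimate otherwise. Since $n^{-A-2}=o(w_0)$, the answer has the stated accuracy. The total time is $n^{1+\varepsilon/2}\log^{O(1)}n=O(n^{1+\varepsilon})$. ∎
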